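# The Cost of Tied Optimal Arms in Weakly Observable Graph Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study best-of-both-worlds learning on weakly observable feedback graphs when several arms may be optimal. The known logarithmic bounds, including that of Lee and Yoo (2026), assume a unique optimal arm. We determine what can replace them for policies with $O(T^{2/3})$ adversarial regret. If the loss vector has finite support, the optimal stochastic regret is $O(1)$, $\Theta(\log T)$, $\Theta(T^{1/3})$ or $\Theta(T^{2/3})$. We characterize the four cases and give one policy that attains all of them. For general loss distributions, the set of optimal regret exponents is exactly $\{0\}\cup[1/3,2/3]$. The whole interval occurs on one graph with three arms and three fixed marginal loss distributions, so only the dependence between the arms changes. Without finite support, no single policy attains the optimal rate on every instance.

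## 1 Introduction

A feedback graph specifies which losses a learner sees after playing an arm (Mannor and Shamir, 2011). When the graph is weakly observable, comparing two good arms may require playing a bad one, and the minimax regret is $\Theta(T^{2/3})$ (Alon et al., 2015; Chen et al., 2021).

Best-of-both-worlds (BOBW) policies keep this worst-case order while doing much better on i.i.d. losses. For weakly observable graphs, Kong et al. (2022) and Ito et al. (2022) obtained polylogarithmic stochastic regret with $\tilde O(T^{2/3})$ adversarial regret. Dann et al. (2023) and Tsuchiya and Ito (2024) improved the two orders to $\log T$ and $T^{2/3}$. Lee and Yoo (2026) then obtained these orders with a Follow-the-Perturbed-Leader policy that runs in nearly linear time.

The last four works assume that the optimal arm is unique. In multi-armed bandits this assumption can be removed (Ito, 2021; Jin et al., 2023). In weakly observable graphs it cannot: with independent Gaussian noise, a lower bound of Wu et al. (2015) forces regret of order $T^{2/3}$ at certain ties. One might therefore expect every instance to be either logarithmic or as hard as the worst case.

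This expectation is false. Take Bernoulli losses with a unique optimal arm that has no self-loop. Add a copy of that arm with the same neighbors and the same realized losses. The optimal regret then changes from $\Theta(\log T)$ to $\Theta(T^{1/3})$. Other forms of dependence give every exponent between $1/3$ and $2/3$.

**Table 1.** Optimal stochastic regret among policies with $O(T^{2/3})$ adversarial regret. Hidden ties and safe arms are defined in Section 2.1.

| Instance | Earlier results | This paper |
|---|---|---|
| The optimal arms together observe every arm | $O(\log T)$ if the optimal arm is unique | $O(1)$ |
| Any other instance without a hidden tie | $\Theta(\log T)$ if the optimal arm is unique | $\Theta(\log T)$ |
| Hidden tie, finite support, a safe arm | $O(T^{2/3})$ | $\Theta(T^{1/3})$ |
| Hidden tie, no safe arm | $\Omega(T^{2/3})$ for independent Gaussian noise | $\Theta(T^{2/3})$ |
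| Hidden tie, general support | $O(T^{2/3})$ | $\Omega(T^{1/3})$ always, and $\Theta(T^\theta)$ occurs for each $\theta\in[1/3,2/3]$ |

**Contributions.** We classify the finitely supported instances of every weakly observable graph into four rates. One policy attains all four, and it adds only $(9+o(1))T^{2/3}$ to the adversarial regret of any given base policy (Theorems 6 and 7). We then construct, for each $\theta\in[1/3,2/3]$, a three-armed instance whose optimal regret is $\Theta(T^\theta)$ (Theorem 8). The upper and lower bounds match in $T$ without logarithmic slack. Finally, we show that beyond finite support every policy has regret close to $T^{2/3}$ on some instance whose optimal rate is $T^{1/3}$ (Theorem 10).

## 2 Preliminaries

Let $G=(V,E)$ be a known directed graph with $V=[K]$ and out-neighborhoods $V^{\rm out}(i)$. We assume that $G$ is weakly observable. That is, every arm $j$ has an in-neighbor, and some arm without a self-loop is not observed by all the other arms. We fix an in-neighbor $o(j)$ of each $j$.

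In round $t$, the environment chooses $\ell_t\in[0,1]^K$, possibly depending on the past. The learner plays $i_t$ and observes $\ell_t[i_t]$, where $\ell[i]=(\ell_j)_{j\in V^{\rm out}(i)}$. The pseudo-regret is
$$\mathrm{Reg}_T=\max_{b\in V}\mathbb E\Big[\sum_{t=1}^T(\ell_{t,i_t}-\ell_{t,b})\Big].$$
Let $W_T$ be its supremum over environments. We call a policy *minimax* if $W_T=O(T^{2/3})$. Our policies do not know $T$, and our lower bounds allow it to be known.

An *instance* is a distribution $\nu$ on $[0,1]^K$ whose mean vector $\mu$ lies in $(0,1)^K$. Its coordinates may be dependent. We write $\nu_i$ for the law of $\ell[i]$, $\Delta_i=\mu_i-\min_j\mu_j$ for the gaps, $S$ for the set of optimal arms, and $\Delta_{\min}$ for the smallest positive gap. For i.i.d. losses with law $\nu$, the regret is $\mathrm{Reg}_T(\nu)=\mathbb E\sum_t\Delta_{i_t}$.

The instance has *rate* $\varphi(T)$ if every minimax policy has $\mathrm{Reg}_T(\nu)=\Omega(\varphi(T))$ and some minimax policy has $\mathrm{Reg}_T(\nu)=O(\varphi(T))$. Constants may depend on $G$, on $\nu$, and on the constant in $W_T=O(T^{2/3})$.

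### 2.1 Hidden ties and safe arms

**Definition 1.** For nonempty $A\subseteq V$, let $U(A)=V\setminus\bigcup_{i\in A}V^{\rm out}(i)$. The set $A$ is a *hidden tie* if $|A|\ge2$ and $A\cap U(A)\ne\emptyset$. An instance has a hidden tie if $S$ is one.

**Definition 2.** A distribution $\nu'$ with mean $\mu'$ is a *look-alike* of $\nu$ if $\nu'_i=\nu_i$ for all $i\in S$ and, for some $C<\infty$, $\nu'_i\le C\nu_i$ for all $i\notin S$. An arm $a\in S$ is *safe* if $\mu'_a\le\mu'_b$ for every $b\in S$ and every look-alike $\nu'$.

A look-alike gives the same feedback as $\nu$ on the arms that cost nothing to play. On the other arms, it changes only the frequencies of feedback that $\nu$ can already produce. Without a hidden tie, every optimal arm is safe. The two copies in Section 1 are also safe, because any arm that observes one of them sees that they are equal.

### 2.2 Lower bounds under a worst-case constraint

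Logarithmic lower bounds for structured problems go back to Graves and Lai (1997). The closest work to ours is Wu et al. (2015), who bound the regret on one instance in terms of the worst-case regret $W$. At a hidden tie with independent Gaussian noise, their bound has order $(T/W)^2$. Lee et al. (2020) prove a related trade-off for weakly observable graphs when the best arm has zero loss.

Our lower bounds use the same change-of-measure method. What is new is the condition that decides when $(T/W)^2$ is the right order, and the rates that arise when it is not.

The intermediate rates come from estimating a mean with extra information about two marginals, a problem studied by Bickel et al. (1991). Our construction uses long alternating paths, the classical obstacle to writing a function as a sum of two bounded functions of one variable (Marshall and O'Farrell, 1983). Families of rates for linear functionals are familiar in estimation (Donoho and Liu, 1991).

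### 2.3 Policies based on tests

Testing a stochastic hypothesis and falling back on an adversarial policy is due to Bubeck and Slivkins (2012). Auer and Chiang (2016) used negative regret against bad arms to make such tests cheaper, and Dann et al. (2023) organize their reduction around a candidate arm. We use all three ideas.

We also split loss differences into observable terms, as in globally observable partial monitoring (Bartók et al., 2014). Our splitting is an inequality learned from the data. It is chosen so that the terms which are costly to observe vanish on the instance.

## 3 Proposed Policy

Fix a minimax base policy $\mathcal B$ that does not need $T$. For example, the policy of Tsuchiya and Ito (2024) has $W_T=O((\delta'_*\log K)^{1/3}T^{2/3})$ for large $T$, where $\delta'_*$ is the fractional domination number. We keep one copy of $\mathcal B$, which sees only the rounds given to it.

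The policy repeatedly forms a guess $A$ of the optimal set and monitors it. If $A$ is not a hidden tie, it uses the procedure Watch. Otherwise it uses a sequence of audits. All proofs are in the appendices.

### 3.1 Watching a set that is not a hidden tie

Let $u_A$ be the uniform distribution on $A$. For an integer $s\ge1600K^2$, the procedure Watch$(A,s)$ has a local clock $t=s,s+1,\dots$ and counters that start at $D_{s,j}=s$.

At time $t$ it stops with an *alarm* if $D_{t,j}<t^{3/4}$ for some $j\notin A$, or if $D_{t,j}<-t^{3/5}$ for some $j\in A$. Otherwise it sets
$$\rho_t=\frac{20t}{\min\{t,\min_{j\notin A}D_{t,j}\}^2},\qquad
y_t=\begin{cases}u_A,&U(A)=\emptyset,\\(1-K\rho_t)u_A+\rho_t\mathbf 1,&U(A)\ne\emptyset.\end{cases}\tag{1}$$
Here $\rho_t\le20t^{-1/2}\le1/(2K)$. It plays $i_t\sim y_t$ and updates
$$\hat\ell_{t,j}=\frac{\mathbb 1[j\in V^{\rm out}(i_t)]\,\ell_{t,j}}{\sum_{i:\,j\in V^{\rm out}(i)}y_{t,i}},\qquad
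D_{t+1,j}=D_{t,j}+\hat\ell_{t,j}-\langle u_A,\hat\ell_t\rangle.$$

**Lemma 3.** Suppose that $A$ is not a hidden tie. The following hold, with constants independent of $s$ and $T\ge2$.

1. In any environment, the expected regret against any fixed arm in the first $T'\le T$ rounds of Watch is at most $40K\sqrt T+(T+s)^{3/5}+s+2K$.
2. On an instance with $S=A$, the probability that an alarm ever occurs is $O(1/s)$. The expected regret in the first $T$ rounds is $O(\log T)$, and it is zero if $U(S)=\emptyset$.
3. On an instance with $S\ne A$, the expected duration of Watch is $O(s^2)$.

### 3.2 Audits

An *audit* consists of a distribution $y$ on $V$ with full support, a threshold $R>0$, and functions $F^b_i$ for $b,i\in V$. We require, for all $b$, $i$ and $\ell\in[0,1]^K$, that
$$\sum_{j\in V}F^b_j(\ell[j])\ge\langle y,\ell\rangle-\ell_b,\qquad |F^b_i(\ell[i])|\le Ry_i.\tag{2}$$
The audit draws its arms independently from $y$ and maintains
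$$Z^b_t=\sum_{t'\le t}F^b_{i_{t'}}(\ell_{t'}[i_{t'}])/y_{i_{t'}}.$$
It stops with an alarm as soon as some $Z^b_t$ exceeds $R$.

To avoid paying a logarithmic factor for high confidence, we arrange audits in levels. A *ladder of length $n$* has one audit at each level $d=1,\dots,d_n$, with threshold $R_d$, where
$$d_n=\lceil2\sqrt{\log_2n}\rceil,\qquad R_d=2^{-d}n^{2/3}.$$
It begins at level 1, and each alarm starts the next audit afresh. After an alarm at level $d_n$, the remaining rounds go to $\mathcal B$. The ladder ends after $n$ rounds in total. We often use that $2^{d_n}=n^{o(1)}$.

**Lemma 4.**

1. In any environment, the audits of a ladder incur expected regret at most $2n^{2/3}$ against any fixed arm, even if the game ends during the ladder.
2. On an instance $\nu$, put $\alpha_b=\sum_i\mathbb E_\nu F^b_i$ and $\beta_b=\sum_i\mathbb E_\nu(F^b_i)^2/y_i$. The probability that $Z^b$ exceeds $R$ within $n$ rounds is at most $4n\beta_b/R^2$ if $n\alpha_b\le R/2$. It is at most $\beta_b/(2|\alpha_b|R)$ if $\alpha_b<0$.
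3. Let $\theta>0$. Suppose that on $\nu$ each level $d$ has $\langle y,\Delta\rangle\le C64^dn^{\theta-1}$ and probability at most $C2^{-d}$ of an alarm within $n$ rounds. Then the expected regret of the ladder is $O(n^\theta)$, with a constant depending only on $C$.

### 3.3 Choice of audits

Suppose that we have a hidden tie $A$ and an empirical feedback distribution $\hat\nu_i$, with finite support $\Sigma_i$, for each arm $i$. Let
$$\mathcal J=\{\ell\in[0,1]^K:\ \ell[i]\in\Sigma_i\text{ for all }i\in V\}.$$
This set is finite, since every coordinate is observed by some arm. For $a,b\in A$, consider the nonempty polyhedron of tuples $(g_i)_{i\in A}$, with $g_i:\Sigma_i\to\mathbb R$, that satisfy
$$\sum_{i\in A}g_i(\ell[i])\ge\ell_a-\ell_b\qquad\text{for all }\ell\in\mathcal J.\tag{3}$$
Let $\mathcal C_{a,b}$ consist of the point of least norm in each nonempty face. This finite set contains a minimizer of every linear function that is bounded below on the polyhedron.

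Choose $a\in A$ and $g^b\in\mathcal C_{a,b}$, for $b\in A$, to minimize the *score* $\sum_{b,i\in A}\mathbb E_{\hat\nu_i}g^b_i$. Put $H=K(1+\max_{b,i}\|g^b_i\|_\infty)$. For every $b\in V$, define
$$h^b_i(\ell[i])=\mathbb 1[i=o(a)]\ell_a-\mathbb 1[i=o(b)]\ell_b,$$
so that $\sum_ih^b_i=\ell_a-\ell_b$. For $b\notin A$ let $f^b_i=h^b_i$, and for $b\in A$ let
$$f^b_i(z)=\begin{cases}g^b_i(z),&z\in\Sigma_i,\ i\in A,\\0,&z\in\Sigma_i,\ i\notin A,\\H,&z\notin\Sigma_i.\end{cases}$$
The audit at level $d$ uses $\gamma_d=4^dHn^{-2/3}$ and
$$y_i=\gamma_d\ \ (i\notin A),\qquad y_i=n^{-1/4}\ \ (i\in A\setminus\{a\}),\qquad F^b_i=f^b_i-\sum_{j\ne a}y_jh^j_i,\tag{4}$$
with the remaining probability on $a$. We use this ladder only if
$$\gamma_{d_n}\le n^{-1/4}\le1/(2K).\tag{5}$$

**Intuition behind the audits.** A minimax policy must notice differences of order $\epsilon=T^{-1/3}$ between tied arms. Estimating a noisy mean to this accuracy takes $\epsilon^{-2}$ observations. With a safe arm, these observations can all come from optimal arms. The suboptimal arms are needed only to check that unfamiliar feedback has frequency $O(\epsilon)$, which takes $\epsilon^{-1}$ observations.

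> **Algorithm 1.** For stages $k=1,2,\dots$, set $n=2^k$ and do the following.
>
> 1. Play every arm $\lceil n^{1/4}\rceil$ times to obtain $\hat\nu_i$. Let $\hat\mu_j$ be the mean of coordinate $j$ under $\hat\nu_{o(j)}$. Set $A=\{j:\hat\mu_j\le\min_i\hat\mu_i+n^{-1/16}\}$.
> 2. If $A$ is not a hidden tie, run Watch$(A,1600K^2+k)$. If it stops, give $n$ rounds to $\mathcal B$.
> 3. If $A$ is a hidden tie, run the ladder (4) of length $n$ when (5) holds. When (5) fails, give $n$ rounds to $\mathcal B$.

**Lemma 5.** Under (5), the audits (4) satisfy (2), whatever the data. Suppose further that $\nu$ has finite support, a hidden tie and a safe arm. Then, with probability $1-O(n^{-2})$, stage $k$ runs a ladder that meets the hypothesis of Lemma 4(3) with $\theta=1/3$ and with $C$ depending only on $G$ and $\nu$.

### 3.4 Theoretical guarantee

**Theorem 6.** Algorithm 1 satisfies
$$W_T\le W_T(\mathcal B)+9T^{2/3}+O(T^{3/5}\log T).$$
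On an instance $\nu$, its regret is

1. $O(1)$ if $U(S)=\emptyset$;
2. $O(\log T)$ if $\nu$ has no hidden tie;
3. $O(T^{1/3})$ if $\nu$ has finite support and a safe arm.

The first two cases need no assumption on the support.

## 4 Lower bounds and examples

The lower bounds need a worst-case guarantee only over i.i.d. losses.

**Theorem 7.** For every instance $\nu$ there is $c>0$ with the following property. Suppose that at horizon $T$ a policy has regret at most $W$ for every distribution on $[0,1]^K$, where $0<W\le cT$. Then

1. $\mathrm{Reg}_T(\nu)\ge c\log(T/W)$ if $U(S)\ne\emptyset$;
2. $\mathrm{Reg}_T(\nu)\ge c\,T/W$ if $\nu$ has a hidden tie;
3. $\mathrm{Reg}_T(\nu)\ge c\,(T/W)^2$ if $\nu$ has no safe arm.

The first part is standard and is included for completeness. With $W$ of order $T^{2/3}$, Theorems 6 and 7 give the first four rows of Table 1. These rows cover all finitely supported instances, and in particular all Bernoulli instances with arbitrary dependence.

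**Graph structure.** For the remaining results, let $G_3$ have three arms and
$$V^{\rm out}(1)=\{3\},\qquad V^{\rm out}(2)=\{2\},\qquad V^{\rm out}(3)=\{1,2,3\}.$$

**Environments.** We consider instances with the marginals
$$\ell_1\sim\mathrm{Ber}(1/2),\qquad\ell_2\sim\mathrm{Unif}[0,1],\qquad\ell_3\sim\mathrm{Unif}[1/2,1].\tag{6}$$
All of them have $\mu=(1/2,1/2,3/4)$ and the hidden tie $S=\{1,2\}$.

**Theorem 8.** For every $\theta\in[1/3,2/3]$, some instance on $G_3$ with marginals (6) has rate $T^\theta$.

The learner can observe either $\ell_2$ or $\ell_3$ for free, but it must pay to see both together. In our construction they encode the endpoints of a random edge of a random path, and $\ell_1$ is the parity of that edge. On short paths, the frequencies of the endpoints determine the mean of $\ell_1$ accurately. On long paths this inference is unstable, and the learner must play arm 3. The tail of the path length determines $\theta$.

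Define the *exponent* of an instance as the infimum, over minimax policies, of $\limsup_T\log(1+\mathrm{Reg}_T(\nu))/\log T$. Theorems 6–8 give the following.

**Corollary 9.** The set of exponents of instances on weakly observable graphs is exactly $\{0\}\cup[1/3,2/3]$. The exponent is zero if and only if there is no hidden tie.

The policy in Theorem 8 depends on the instance. In general this cannot be avoided.

**Theorem 10.** Fix a minimax policy on $G_3$ and a function $\omega(T)=o(T^{2/3})$. There is an instance with marginals (6) and rate $T^{1/3}$ on which the policy has regret greater than $\omega(T)$ for infinitely many $T$.

## 5 Conclusion

Logarithmic BOBW regret on weakly observable graphs extends exactly to the instances without a hidden tie. At a hidden tie the regret is at least of order $T^{1/3}$, and its order depends on the joint law of the losses, not only on their marginals.

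Our bounds are tight in $T$ for each fixed instance, but we have not optimized their constants. Algorithm 1 may take exponential time to select its audits, and we have not analyzed corrupted losses. It remains open whether an efficient policy can attain the four rates.

## References

- N. Alon, N. Cesa-Bianchi, O. Dekel and T. Koren. Online learning with feedback graphs: Beyond bandits. COLT, 2015.
- P. Auer and C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. COLT, 2016.
- G. Bartók, D. Foster, D. Pál, A. Rakhlin and C. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 2014.
- P. Bickel, Y. Ritov and J. Wellner. Efficient estimation of linear functionals of a probability measure P with known marginal distributions. *Annals of Statistics*, 1991.
- S. Bubeck and A. Slivkins. The best of both worlds: Stochastic and adversarial bandits. COLT, 2012.
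- H. Chen, Z. Huang, S. Li and C. Zhang. Understanding bandits with graph feedback. NeurIPS, 2021.
- C. Dann, C.-Y. Wei and J. Zimmert. A blackbox approach to best of both worlds in bandits and beyond. COLT, 2023.
- D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 1991.
- T. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization*, 1997.
- S. Ito. Parameter-free multi-armed bandit algorithms with hybrid data-dependent regret bounds. COLT, 2021.
- S. Ito, T. Tsuchiya and J. Honda. Nearly optimal best-of-both-worlds algorithms for online learning with feedback graphs. NeurIPS, 2022.
- T. Jin, J. Liu and H. Luo. Improved best-of-both-worlds guarantees for multi-armed bandits: FTRL with general regularizers and multiple optimal arms. NeurIPS, 2023.
- J. F. C. Kingman. Some inequalities for the queue GI/G/1. *Biometrika*, 1962.
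- F. Kong, Y. Zhou and S. Li. Simultaneously learning stochastic and adversarial bandits with general graph feedback. ICML, 2022.
- C.-W. Lee, H. Luo and M. Zhang. A closer look at small-loss bounds for bandits with graph feedback. COLT, 2020.
- J. Lee and H. Yoo. Nearly linear-time Follow-the-Perturbed-Leader for weakly observable graph bandits. arXiv:2611.04307, 2026.
- S. Mannor and O. Shamir. From bandits to experts: On the value of side-observations. NeurIPS, 2011.
- D. Marshall and A. O'Farrell. Approximation by a sum of two algebras. The lightning bolt principle. *Journal of Functional Analysis*, 1983.
- T. Tsuchiya and S. Ito. A simple and adaptive learning rate for FTRL in online learning with minimax regret of $\Theta(T^{2/3})$ and its application to best-of-both-worlds. NeurIPS, 2024.
- Y. Wu, A. György and C. Szepesvári. Online learning with Gaussian payoffs and side observations. NeurIPS, 2015.

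## A Proofs of Lemmas for Section 3

### A.1 Proof of Lemma 3

Let $\tau$ be the local time of the alarm, so that the rounds played are $s\le t<\tau$. Write $X_{t,j}=D_{t+1,j}-D_{t,j}$, and let $\mathbb E_t$ denote expectation given the past. The increment $X_{t,j}$ is an unbiased estimate of $\ell_{t,j}-\langle u_A,\ell_t\rangle$.

Every arm is observed with probability at least $\rho_t$. Hence $0\le\hat\ell_{t,j}\le1/\rho_t$ and $\mathbb E_t\hat\ell_{t,j}^2\le1/\rho_t$. For $j\notin A$, Jensen's inequality and (1) give
$$|X_{t,j}|\le\frac1{\rho_t}\le\frac{D_{t,j}}{20},\qquad
\mathbb E_tX_{t,j}^2\le\frac2{\rho_t}\le\frac{D_{t,j}^2}{10t}.\tag{7}$$
In particular, $D_{t,j}>0$ for all $t\le\tau$.

For $j\in A$ we have $|X_{t,j}|\le2K$. Indeed, the increment is zero if $|A|=1$. Otherwise each arm of $A$ has an in-neighbor in $A$, which is played with probability at least $1/(2K)$.

**Part 1.** By (1),
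$$\langle y_t,\ell_t\rangle-\ell_{t,b}\le20Kt^{-1/2}-(\ell_{t,b}-\langle u_A,\ell_t\rangle).$$
Let $\sigma=\min(\tau,s+T')$. By optional stopping, the expected regret against $b$ is at most $40K\sqrt T+s-\mathbb ED_{\sigma,b}$. The alarm rule and the bounds on the increments give $D_{\sigma,b}\ge-(T+s)^{3/5}-2K$.

**Part 2.** Fix $j\notin S$ and write $D=D_{t,j}$. Taylor's theorem gives $(1+z)^{-8}\le1-8z+72z^2$ for $|z|\le1/20$. By (7), on $\{\tau>t\}$,
$$\begin{aligned}
\mathbb E_tD_{t+1,j}^{-8}&\le D^{-8}\Big(1-\frac{8\Delta_j}D+\frac8t\Big)
=\Big(1-\frac{16}t\Big)D^{-8}+8D^{-8}\Big(\frac3t-\frac{\Delta_j}D\Big)\\
&\le\Big(1-\frac{16}t\Big)D^{-8}+\frac{24}t\Big(\frac3{\Delta_jt}\Big)^8.
\end{aligned}$$
The last step uses that $3/t-\Delta_j/D$ is positive only when $D>\Delta_jt/3$.

Put $w_{t,j}=\mathbb E[D_{t,j}^{-8}\mathbb 1[\tau\ge t]]$. Since $w_{s,j}=s^{-8}$ and $1-8/t\le(t/(t+1))^8$, induction yields
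$$w_{t,j}\le3\Big(\frac3{\Delta_jt}\Big)^8.\tag{8}$$

By Markov's inequality, arm $j$ causes an alarm at time $t$ with probability at most $t^6w_{t,j}=O(t^{-2})$. For $j\in S$, the stopped counter is a martingale. Azuma's inequality bounds the corresponding probability by $\exp(-t^{1/5}/(8K^2))=O(t^{-2})$. Summing over $j$ and $t>s$ gives $\Pr(\tau<\infty)=O(1/s)$.

The expected regret of a round is at most $K\rho_t$, and it is zero if $U(S)=\emptyset$. By (1), (8) and Jensen's inequality,
$$\mathbb E[\rho_t\mathbb 1[\tau>t]]\le20t\Big(t^{-2}+\sum_{j\notin S}w_{t,j}^{1/4}\Big)=O(1/t).$$
Summing over $s\le t<s+T$ gives $O(\log T)$.

**Part 3.** First suppose that the means in $A$ are not all equal. The counter of a best arm $j$ in $A$ has a fixed drift $-\eta<0$ and increments bounded by $2K$. On $\{\tau>t\}$, its martingale part is at least $\eta(t-s)-s-t^{3/5}$. This exceeds $\eta t/2$ once $t$ is a large enough multiple of $s$. Azuma's inequality then gives $\mathbb E\tau=O(s)$.

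Now suppose that the means in $A$ are equal. Since $A\ne S$, there is $j\in S\setminus A$, and its counter has nonpositive drift. By (7), $\mathbb E_tD_{t+1,j}^2\le(1+1/(10t))D_{t,j}^2$ on $\{\tau>t\}$. Hence $\mathbb E[D_{t,j}^2\mathbb 1[\tau\ge t]]\le s^2t^{1/10}$. On $\{\tau>t\}$ we have $D_{t,j}^2\ge t^{3/2}$, so $\Pr(\tau>t)\le s^2t^{-7/5}$. Summing over $t$ proves the claim. ∎

### A.2 Proof of Lemma 4

**Part 1.** Given the past and $\ell_t$, the expected increment of $Z^b$ is $\sum_iF^b_i(\ell_t[i])$. By (2), this is at least the expected regret of the round against $b$. The increments have absolute value at most $R$, so $Z^b\le2R$ throughout the audit. By optional stopping, its expected regret is at most $2R$. Finally, $\sum_d2R_d\le2n^{2/3}$.

**Part 2.** Continue the walk $Z^b$ past any alarm. Its increments are i.i.d., with mean $\alpha_b$ and second moment $\beta_b$. The first bound is Kolmogorov's maximal inequality for $Z^b_t-t\alpha_b$ at level $R/2$.

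For the second, we use the bound of Kingman (1962): a random walk from zero whose i.i.d. increments have mean $\alpha<0$ and variance $\sigma^2$ has expected supremum at most $\sigma^2/(2|\alpha|)$. Markov's inequality then gives the claim.

**Part 3.** Each audit uses fresh rounds, so level $d$ is reached with probability at most $C^{d-1}2^{-d(d-1)/2}$. Given that it is reached, its expected regret is at most $C64^dn^\theta$. The sum over $d$ is $O(n^\theta)$.

The base policy is reached with probability at most $C^{d_n}2^{-d_n^2/2}\le C^{d_n}n^{-2}=O(1/n)$. It then incurs regret at most $n$. ∎

### A.3 Proof of Lemma 5

**Validity.** We first check that $\sum_if^b_i(\ell[i])\ge\ell_a-\ell_b$ on $[0,1]^K$. For $b\notin A$ this is an identity. For $b\in A$ and $\ell\in\mathcal J$ it is (3). For $b\in A$ and $\ell\notin\mathcal J$, one term equals $H$ and each other term is at least $-H/K$, so the sum is at least $H/K\ge1$. Therefore
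$$\sum_iF^b_i\ge\ell_a-\ell_b+\sum_{j\ne a}y_j(\ell_j-\ell_a)=\langle y,\ell\rangle-\ell_b.$$
Under (5), we have $|F^b_i-f^b_i|\le Kn^{-1/4}\le1$ and $y_i\ge\gamma_d$ for all $i$. Thus $|F^b_i|\le2H\le2^dH=R_d\gamma_d\le R_dy_i$. This proves (2).

**Selection.** By Hoeffding's inequality, all $|\hat\mu_j-\mu_j|$ are at most $n^{-1/16}/2$, except with probability $2K\exp(-n^{1/8}/2)$. For large $n$ this implies $A=S$. Hence, on every instance,
$$\Pr(A\ne S)=O(n^{-2}).\tag{9}$$
If $\nu$ has finite support, then also $\Sigma_i=\operatorname{supp}\nu_i$ for all $i$, except with probability $O(n^{-2})$.

Consider the fixed finite list of candidates $(a,(g^b)_b)$ that arises when $A=S$ and $\Sigma_i=\operatorname{supp}\nu_i$. The look-alikes of $\nu$ are exactly the distributions on $\mathcal J$ with $\nu'_i=\nu_i$ for all $i\in S$. They form a polytope that contains $\nu$. Linear programming duality gives, for $a,b\in S$,
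$$\max_{\nu'\text{ look-alike}}(\mu'_a-\mu'_b)=\min_{g\in\mathcal C_{a,b}}\sum_{i\in S}\mathbb E_{\nu_i}g_i.$$
The left side is always nonnegative, and it is zero for all $b\in S$ when $a$ is safe. So the smallest score, computed with $\nu_i$ in place of $\hat\nu_i$, is zero.

The list is finite, so its positive true scores are bounded away from zero. By Hoeffding's inequality, the selected candidate has true score zero except with probability $O(n^{-2})$. On this event $H=O(1)$, condition (5) holds for large $n$, and for every $b\in S$,
$$\sum_i\mathbb E_\nu f^b_i=0,\qquad f^b_i=0\quad\nu\text{-almost surely for }i\notin S.\tag{10}$$

**Alarm probabilities.** At level $d$ we have $\langle y,\Delta\rangle\le K\gamma_d=O(4^dn^{-2/3})$, as required. Let $n$ be large.

For $b\in S$, (10) gives $\alpha_b=\langle y,\Delta\rangle$, so $n\alpha_b\le n^{1/3+o(1)}\le R_d/2$. It also gives
$$\beta_b\le4KH^2n^{1/4}+K^3n^{-1/2}/\gamma_d=O(n^{1/4}).$$
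By Lemma 4(2), arm $b$ causes an alarm with probability $O(4^dn^{-1/12})=O(2^{-d})$.

For $b\notin S$, we have $\alpha_b=\langle y,\Delta\rangle-\Delta_b\le-\Delta_{\min}/2$ and $\beta_b\le4K/\gamma_d$. The alarm probability is $O(1/(\gamma_dR_d))=O(2^{-d})$. A union bound over $b$ finishes the proof. ∎

## B Proof of Theorem 6

**Adversarial regime.** From the viewpoint of $\mathcal B$, the environment and the rest of Algorithm 1 form a randomized adaptive adversary. After round $T$, give $\mathcal B$ zero loss vectors until it has played $T$ rounds. This shows that its rounds contribute at most $W_T(\mathcal B)$ against any fixed arm.

A completed stage $k$ lasts at least $2^k$ rounds. Therefore every stage begun by round $T$ has $2^k\le2T$. The remaining contributions are as follows.

- Step 1 takes $O(T^{1/4})$ rounds in total.
- The calls to Watch contribute $O(T^{3/5}\log T)$, by Lemma 3(1).
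- The audits contribute at most $\sum_{2^k\le2T}2\cdot2^{2k/3}<9T^{2/3}$, by Lemmas 4(1) and 5.

**No hidden tie.** Let the algorithm run forever, and let $\pi_k$ be the probability that stage $k$ begins. By (9) and Lemma 3(2), $\pi_{k+1}\le O(1/k)\,\pi_k$. Hence $\sum_k2^k\pi_k<\infty$.

Given that stage $k$ begins, its rounds outside Watch cost $O(2^k)$. A call to Watch with $A\ne S$ costs $O(k^2)$ in expectation. A call with $A=S$ costs $O(\log T)$ up to round $T$, and nothing if $U(S)=\emptyset$. Multiplying by $\pi_k$ and summing proves parts 1 and 2.

**Hidden tie with finite support and a safe arm.** Here Watch is called only with $A\ne S$. By Lemmas 3(3), 4(3) and 5, the expected regret of stage $k$, given that it begins, is
$$O(n^{1/4})+O(n^{1/3})+O(n^{-2})\cdot O(n+k^2)=O(2^{k/3}).$$
Summing over $2^k\le2T$ proves part 3. ∎

## C Proof of Theorem 7

Let $N_i$ be the number of plays of arm $i$, and let $P_\nu$ be the law of the $T$-round interaction. We use the standard facts
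$$\mathrm{KL}(P_\nu,P_{\nu'})=\sum_i\mathbb E_\nu[N_i]\,\mathrm{KL}(\nu_i,\nu'_i),\qquad
\mathrm{KL}(P,Q)\le\int\frac{(dP-dQ)^2}{dQ}.\tag{11}$$

**Lemma 11.** Let $S\ne V$, let $W\le\Delta_{\min}T/(2K)$ bound the regret for all distributions, and put $\epsilon=4K^2W/T$. Suppose that for each $a\in S$ there is a distribution $\nu'$ under which $a$ has gap at least $\epsilon$, and such that
$$\mathrm{KL}(\nu_i,\nu'_i)\le\frac1{16K^2T}\ \ (i\in S),\qquad\mathrm{KL}(\nu_i,\nu'_i)\le\kappa\ \ (i\notin S).$$
Then $\mathrm{Reg}_T(\nu)\ge\Delta_{\min}/(16K^2\kappa)$.

*Proof.* Some arm is always played at least $T/K$ times. By Markov's inequality, the probability under $\nu$ that a suboptimal arm is played so often is at most $1/2$. Hence some $a\in S$ has $P_\nu(N_a\ge T/K)\ge1/(2K)$.

For the corresponding $\nu'$, Markov's inequality gives $P_{\nu'}(N_a\ge T/K)\le KW/(\epsilon T)=1/(4K)$. Pinsker's inequality and (11) now yield
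$$\frac1{8K^2}\le\mathrm{KL}(P_\nu,P_{\nu'})\le\frac1{16K^2}+\frac{\kappa\,\mathrm{Reg}_T(\nu)}{\Delta_{\min}}.\qquad∎$$

In all three parts of Theorem 7 we have $S\ne V$. We take $c$ small enough that Lemma 11 applies and that $\lambda\le1/2$ in parts 2 and 3.

**Part 2.** Fix $j\in S\cap U(S)$ and put $\lambda=\epsilon/\min(\mu_j,1-\mu_j)$. Given $a\in S$, draw $\ell\sim\nu$ and overwrite $\ell_j$ independently with probability $\lambda$. Use the value 0 if $a\ne j$, and 1 if $a=j$.

Since $|S|\ge2$, arm $a$ has gap at least $\epsilon$ under the resulting law $\nu'$. No arm of $S$ observes $j$, so $\nu'_i=\nu_i$ for $i\in S$. Also $\nu'\ge(1-\lambda)\nu$, so $\mathrm{KL}(\nu_i,\nu'_i)\le-\log(1-\lambda)\le2\lambda$ for all $i$. Apply Lemma 11 with $\kappa=2\lambda$.

**Part 3.** For each $a\in S$, fix a look-alike $\nu^a$ under which another arm of $S$ is better than $a$. Let $\eta>0$ be the least of these margins, and choose $C\ge1$ with $\nu^a_i\le C\nu_i$ for all $a$ and $i$.

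Put $\lambda=\epsilon/\eta$ and $\nu'=(1-\lambda)\nu+\lambda\nu^a$. Then $a$ has gap at least $\epsilon$ under $\nu'$, and $\nu'_i=\nu_i$ for $i\in S$. By (11), $\mathrm{KL}(\nu_i,\nu'_i)\le2C^2\lambda^2$ for all $i$. Apply Lemma 11 with this value of $\kappa$.

**Part 1.** By part 2, we may assume that there is no hidden tie. Fix $j\in U(S)$. Either $j\notin S$ or $S=\{j\}$. Overwrite $\ell_j$ with a fixed probability $\lambda<1$, using 0 in the first case and 1 in the second. Since $\mu\in(0,1)^K$, we can choose $\lambda$ so that every arm of $S$ is suboptimal under the resulting law $\nu'$.

Let $\mathcal E=\{\sum_{i\in S}N_i\ge T/2\}$. Markov's inequality gives $P_\nu(\mathcal E^c)+P_{\nu'}(\mathcal E)=O(W/T)$. By the Bretagnolle–Huber inequality, this sum is at least $\frac12\exp(-\mathrm{KL}(P_\nu,P_{\nu'}))$. Finally, (11) gives
$$\mathrm{KL}(P_\nu,P_{\nu'})\le-\log(1-\lambda)\,\mathrm{Reg}_T(\nu)/\Delta_{\min}.$$
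The claim follows for small enough $c$. ∎

## D Proof of Theorem 8

### D.1 Audits on the three-armed graph

**Lemma 12.** Let $\nu$ have marginals (6), and let $0<\theta<2/3$. Suppose that for all large $n$ and all $d\le d_n$ there are $\gamma>0$ and an identity
$$\ell_1-\ell_2=f_1(\ell_3)+f_2(\ell_2)+f_3(\ell)\qquad\text{on }[0,1]^3$$
such that, uniformly in $n$ and $d$,
$$\gamma\le64^dn^{\theta-1},\qquad\gamma R_d\ge\max\{2^d,\,1+\max_i\|f_i\|_\infty\},$$
$$\mathbb E_\nu f_1^2+\mathbb E_\nu f_2^2+\mathbb E_\nu f_3^2/\gamma=O(8^{-d}n^{1/3}).$$
Then some minimax policy on $G_3$ has $\mathrm{Reg}_T(\nu)=O(T^\theta)$.

*Proof.* For large $n$ we have $\gamma\le1/4$. At level $d$, take $y=(\frac{1-\gamma}2,\frac{1-\gamma}2,\gamma)$. For $b\in\{1,2\}$,
$$\langle y,\ell\rangle-\ell_b=\frac{(-1)^b}2(\ell_1-\ell_2)+\gamma\Big(\ell_3-\frac{\ell_1+\ell_2}2\Big).$$
Set $F^b_i=(-1)^bf_i/2$, and add the last term of the display to $F^b_3$. For $b=3$, set $F^3_3=\langle y,\ell\rangle-\ell_3$ and $F^3_1=F^3_2=0$. These functions satisfy (2), since every $y_i\ge\gamma$.

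For $b\in\{1,2\}$, we have $n\alpha_b=n\gamma/4\le R_d/2$ for large $n$, because $\theta<2/3$. Also $\beta_b=O(8^{-d}n^{1/3})$. For $b=3$, we have $\alpha_3\le-1/8$ and $\beta_3\le1/\gamma$. By Lemma 4(2), the alarm probability is $O(2^{-d})$.

Run these ladders for $n=2,4,8,\dots$, giving the rounds to $\mathcal B$ for the finitely many small $n$. As in Appendix B, this policy is minimax. By Lemma 4(3), its regret on $\nu$ is $\sum_{2^k\le2T}O(2^{k\theta})=O(T^\theta)$. ∎

### D.2 The two endpoints

For $\theta=2/3$, take independent coordinates. Replacing $\ell_1$ by the constant 0, or by the constant 1, gives a look-alike. So neither optimal arm is safe, and Theorem 7(3) applies. Any minimax policy gives the upper bound.

For $\theta=1/3$, let $g:[0,1]\to\{0,1\}$ be Borel with integral $1/2$. Let $\nu_g$ be the instance with marginals (6) in which $\ell_2$ and $\ell_3$ are independent and $\ell_1=g(\ell_2)$. Lemma 12 applies with
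$$f_1=0,\qquad f_2=g(\ell_2)-\ell_2,\qquad f_3=\ell_1-g(\ell_2),\qquad\gamma=4^dn^{-2/3}.$$
Together with Theorem 7(2), this shows that every $\nu_g$ has rate $T^{1/3}$.

### D.3 Construction for intermediate exponents

For $r>0$, put $p=\max(1+r,2-r)$. The ratio $r/p$ increases continuously from 0 to 1. Given $\theta\in(1/3,2/3)$, we can therefore choose $r$ with
$$\theta=\frac{2-r/p}3.\tag{12}$$

For each $m\in\{1,2,4,\dots\}$, let $\mathcal P_m$ be a separate path with vertices $0,\dots,2m$. Its edge $e\in\{1,\dots,2m\}$ joins $e-1$ and $e$. Draw $m$ with probability $q_m=(1-2^{-r})m^{-r}$, and then draw a uniform edge $e$ of $\mathcal P_m$. Let $u$ be its even endpoint and $v$ its odd endpoint, and set
$$\ell_1=\mathbb 1[e\text{ is odd}]=\frac12+\frac{v-u}2.\tag{13}$$

Divide $[0,1]$ into intervals, one for each label $(m,v)$, with lengths equal to the probabilities of the labels. Draw $\ell_2$ uniformly from the interval of the realized label. With independent randomness, encode $(m,u)$ in the same way as $\ell_3\in[1/2,1]$, halving the lengths. The resulting instance $\nu$ has marginals (6).

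### D.4 Upper bound

At level $d$, define $L$ by $L^p=8^{-d}n^{1/3}$, so that $L\ge1$ for large $n$. Put $\gamma=L^{-p-r}$.

Let $\psi(\ell_2)=v/2$ if $\ell_2$ encodes a label $(m,v)$ with $m\le L$, and let $\psi(\ell_2)=0$ otherwise. Define $\phi(\ell_3)$ from $u/2$ in the same way. Both take values in $[0,L]$. Set
$$f_1=-\phi(\ell_3),\qquad f_2=\psi(\ell_2)+\tfrac12-\ell_2,\qquad f_3=\ell_1-\tfrac12-\psi(\ell_2)+\phi(\ell_3).$$
These functions sum to $\ell_1-\ell_2$ everywhere, and each is bounded by $L+1/2$.

We check the conditions of Lemma 12. By (12) and $r<p$, we have $\gamma\le64^dn^{\theta-1}$. Since $R_d=32^dL^{2p}$ and $p-r\ge1$, we have $\gamma R_d\ge32^dL$. Since $2-r\le p$,
$$\mathbb E_\nu f_1^2+\mathbb E_\nu f_2^2=O\Big(1+\sum_{m\le L}m^{2-r}\Big)=O(L^p),$$
where the sum runs over powers of two. By (13), $f_3=0$ when $m\le L$, and $|f_3|=1/2$ otherwise. Hence $\mathbb E_\nu f_3^2/\gamma\le L^{-r}/\gamma=L^p$. Lemma 12 gives a minimax policy with regret $O(T^\theta)$.

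### D.5 Lower bound

Suppose that $W_T\le W:=C_0T^{2/3}$, and put $\epsilon=36W/T$ as in Lemma 11. Let $m$ be the least power of two with $m^p\ge C_1T^{1/3}$, where the constant $C_1$ is chosen below. Each edge of $\mathcal P_m$ has probability $q_m/(2m)$. Set
$$\lambda=\frac{8\epsilon}{q_m},\qquad\xi=\frac{\lambda q_m}{2m}=\frac{4\epsilon}m.$$
For large $T$ we have $m\ge8$ and, since $r<p$, also $\lambda\le1/2$. By (12),
$$\lambda^2q_m=64\epsilon^2/q_m=O(T^{-\theta}).\tag{14}$$

We build alternatives by changing edge probabilities on $\mathcal P_m$ while keeping the encodings fixed. By data processing, it suffices to bound the divergences between the laws of the labels.

**Case 1: $r\le1/2$, so $p=2-r$.** For $0\le e\le2m+1$, let $\xi_e=\xi\min(e,2m+1-e)/m$. Choose a common sign, and add $\pm(-1)^{e+1}\xi_e$ to the probability of edge $e$.

The reflection $e\mapsto2m+1-e$ preserves $\xi_e$ and reverses parity. So the total probability is unchanged, and the mean of $\ell_1$ moves in the chosen direction by
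$$\tfrac12\sum_e\xi_e=\xi(m+1)/2\ge2\epsilon.$$
Each edge probability changes by a fraction at most $\lambda$ of its value. By (11) and (14), $\mathrm{KL}(\nu_3,\nu'_3)\le2\lambda^2q_m=O(T^{-\theta})$.

The probability of vertex $x$ changes by $|\xi_x-\xi_{x+1}|\le\xi/m$, which is a fraction at most $\lambda/m$ of its value. Thus the mean of $\ell_2$ moves by at most $\lambda q_m/m\le\epsilon$. By the choice of sign, either optimal arm can be given gap at least $\epsilon$. Moreover, for $i\in\{1,2\}$,
$$\mathrm{KL}(\nu_i,\nu'_i)\le\frac{2\lambda^2q_m}{m^2}=\frac{128\epsilon^2}{(1-2^{-r})m^p}\le\frac1{144T},$$
provided that $C_1$ is large enough in terms of $C_0$ and $r$.

**Case 2: $r>1/2$, so $p=1+r$.** Take $C_1=1$. We close the path into an even cycle in one of two ways.

- To lower the mean of $\ell_1$, subtract $\xi$ from edges $1,3,\dots,2m-1$ and add $\xi$ to edges $2,4,\dots,2m-2$. Give probability $\xi$ to a new edge $\{0,2m-1\}$, on which $\ell_1=0$.
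- To raise it, subtract $\xi$ from edges $2,4,\dots,2m$ and add $\xi$ to edges $3,5,\dots,2m-1$. Give probability $\xi$ to a new edge $\{1,2m\}$, on which $\ell_1=1$.

In both cases every vertex probability is unchanged, so $\nu'_1=\nu_1$ and $\nu'_2=\nu_2$. The mean of $\ell_1$ moves by $m\xi=4\epsilon$. By (11) and (14),
$$\mathrm{KL}(\nu_3,\nu'_3)\le2\lambda^2q_m+\xi=O(T^{-\theta})+O(T^{-(1+1/p)/3})=O(T^{-\theta}),$$
because $1+1/p=2-r/p$.

In either case, Lemma 11 applies with $\kappa=O(T^{-\theta})$ and gives $\mathrm{Reg}_T(\nu)=\Omega(T^\theta)$. ∎

## E Proof of Theorem 10

Let $\mathcal G$ be the set of functions $g$ from Appendix D.2, identified up to null sets. It is a complete metric space under the $L^1$ distance. Every $\nu_g$ has rate $T^{1/3}$.

For fixed $T$, the regret $\mathrm{Reg}_T(\nu_g)=\mathbb EN_3/4$ is continuous in $g$, because $\nu_g$ and $\nu_{g'}$ have total variation distance at most $\|g-g'\|_1$. Hence the sets
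$$\mathcal F_N=\{g\in\mathcal G:\ \mathrm{Reg}_T(\nu_g)\le\omega(T)\text{ for all }T\ge N\}$$
are closed. By the Baire category theorem, it suffices to show that each has empty interior.

Fix $N$, $g\in\mathcal G$ and $\eta\in(0,1)$. Choose a Borel set $I$ of measure $\eta$ on which $g$ has average $1/2$. Let $\tilde\nu$ agree with $\nu_g$, except that $\ell_1$ is an independent fair coin when $\ell_2\in I$. This instance has marginals (6). Replacing the coin by 0 or by 1 gives a look-alike, so $\tilde\nu$ has no safe arm. By Theorem 7(3), there is $T\ge N$ with
$$\mathrm{Reg}_T(\tilde\nu)>\omega(T)+1.$$

Split $I$ into $T^3$ blocks of equal measure, and split each block into two halves. Define a random $g'\in\mathcal G$ that equals $g$ outside $I$. On each block, independently, it equals 1 on a uniformly chosen half and 0 on the other half. Then $\|g-g'\|_1\le\eta$.

With probability at least $1-1/T$, no two of $\ell_{1,2},\dots,\ell_{T,2}$ fall in the same block. Given such values, the variables $g'(\ell_{t,2})$ with $\ell_{t,2}\in I$ are independent fair coins. So the loss sequence, averaged over $g'$, is within total variation distance $1/T$ of the sequence under $\tilde\nu$. It follows that
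$$\mathbb E_{g'}\mathrm{Reg}_T(\nu_{g'})\ge\mathrm{Reg}_T(\tilde\nu)-\tfrac14>\omega(T).$$
Some $g'$ within distance $\eta$ of $g$ therefore lies outside $\mathcal F_N$. Hence $\mathcal F_N$ has empty interior. ∎
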